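# Exact Relaxations of Group and Tree Sparsity Models: Size Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclic group structures and rooted trees are two sparsity models for which the best approximation of a signal can be found by dynamic programming. Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi showed that the standard relaxations of these models can miss the best approximation. We determine how large a relaxation must be if it is never to miss it. There are acyclic structures with $M$ groups of bounded size for which the smallest exact linear relaxation has size $\Theta(M^2)$ under a group budget, and $\Theta(M^3)$ when an element budget is added. For $K$-sparse rooted subtrees of the complete $D$-ary tree with $N$ nodes, the size is $\Omega(NK/\log^2K)$, against an upper bound of $O(NK)$. These bounds are unconditional. They also hold for second-order cone programs, for the atomic norms of the models, and for dynamic programs built from maxima and sums. All of them follow from one result on integer points in subspaces whose nonzero vectors have large support. In particular, the polytope of $(\max,+)$-convolution of length $n$ has extension complexity $\Theta(n^2)$.

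## I. Introduction

Many signals are well approximated by a few coefficients whose positions follow a known pattern. The coefficients may fill a small number of groups, or form a rooted subtree of a wavelet tree. Recovery algorithms exploit such a pattern by repeatedly projecting onto it. If $\mathcal F\subseteq\{0,1\}^N$ is the set of indicator vectors of the allowed supports, then projecting $\mathbf x\in\mathbb R^N$ amounts to solving

$$
f(\mathbf w)=\max_{\mathbf y\in\mathcal F}\mathbf w^\top\mathbf y,\qquad w_i=x_i^2. \tag{1}
$$

Baldassarre et al. [1] showed that (1) is NP-hard for general group structures, and gave dynamic programs for two cases. The first selects $K$ elements from $G$ out of $M$ groups with an acyclic intersection graph, in time $O(M^2GK^2)$. The second selects a $K$-node rooted subtree of a $D$-regular tree, in time $O(NKD)$. They also studied cheaper relaxations. Their totally unimodular relaxation reaches only the points of the Pareto frontier that lie on its convex hull, and the latent group lasso can select the wrong groups.

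One might hope to repair these relaxations by adding a moderate number of variables and constraints. In this paper we show that this is impossible. A relaxation that is correct for every signal must be about as large as a dynamic programming table.

**Previous work.** Cartis and Thompson [2] obtained the $O(NKD)$ bound for regular trees, and the tree knapsack recursion of Johnson and Niemi [3] takes $O(NK)$ steps on any tree. Bah, Kurtz and Schaudt [4] extended the tractable group structures to those of bounded treewidth. Convex envelopes of combinatorial penalties are studied in [5], [6].

The main evidence that the factor $K$ is necessary has been conditional. Backurs, Indyk and Schmidt [7] reduced $(\min,+)$-convolution to tree sparsity, using trees with long paths, and Cygan et al. [8] proved the two problems equivalent. Alman and Vassilevska Williams [9] have since solved both in truly subquadratic time, which refutes the underlying hypothesis. For circuits of maxima and sums, convolution needs quadratically many gates by classical arguments [10], [11]. This bound carries over to trees with long paths, but it does not restrict linear programs, which can be exponentially smaller than such circuits [12].

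Lower bounds on the size of linear and conic programs rest on the factorization theorems of Yannakakis [13] and of Gouveia, Parrilo and Thomas [14]. Exponential bounds are known for several polytopes [15], [16], in some cases also for semidefinite blocks of fixed order [17]. The superpolynomial bounds for knapsack polytopes [18] use very large coefficients, whereas our budgets are at most $N$. Closest in spirit is the near-cubic bound of Pelleriti and Pokutta [19] for the spanning tree polytope, which nearly matches a polynomial formulation. For the two models of [1], we know of no earlier superlinear lower bound on the size of a relaxation.

**Contributions.** The table gives our lower bounds, next to the size of a linear program obtained from dynamic programming.

| Model | Parameters | Lower bound | Upper bound |
|---|---|---|---|
| An acyclic structure, group budget | $N,G=\Theta(M)$ | $\Omega(MG)$ | $O(MG)$ |
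| An acyclic structure, both budgets | $N,G,K=\Theta(M)$ | $\Omega(MGK)$ | $O(MGK)$ |
| Rooted subtrees, worst tree | $N\ge3K+2$ | $\Omega(NK)$ | $O(NK)$ |
| Rooted subtrees, complete $D$-ary tree | $2\log_DN\le K\le N/2$ | $\Omega(NK/\log^2K)$ | $O(NK)$ |

The lower bounds allow any number of auxiliary variables and arbitrary real coefficients. They cover semidefinite constraints of bounded order, and hence everything built from linear inequalities and Euclidean norms. Blocks of order $d$ lower the bounds by at most a fixed power of $2d$.

Our main tool is Theorem 1. It implies that for *every* finite set of integer triples with a constant sum, the convex hull of the corresponding triples of unit vectors has extension complexity proportional to its number of vertices. The same holds for five integers subject to two suitable equations, which is the source of the cubic bound. We also show how to place such a set of triples in a complete tree, where long paths are not available.

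**Paper structure.** Section II defines the models and the measures of size. Section III states the main tool and connects it to model selection. Sections IV and V treat acyclic and hierarchical constraints, and Section VI concludes. The appendices contain the proof of the main tool and the construction on regular trees.

## II. Basic Definitions

We write $[k]=\{1,\dots,k\}$ and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. A *model* is a set $\mathcal F\subseteq\{0,1\}^N$ that contains a nonzero vector. Its value function $f$ is given by (1) for $\mathbf w\ge0$.

A *group structure* $\mathfrak G$ is a family of $M$ subsets of $[N]$ whose union is $[N]$. It is *acyclic* if the graph joining groups that intersect is a forest. The model $\mathcal F(\mathfrak G,G,K)$ consists of the supports that have at most $K$ elements and are covered by at most $G$ groups. We omit $K$ when $K=N$. For a rooted tree $\mathcal T$, the model $\mathcal F(\mathcal T,K)$ consists of the rooted connected subtrees with at most $K$ nodes.

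**Definition 1.** A **lift** of size $R$ and order $d$ of a convex set $\mathcal Q$ is a description

$$
\mathcal Q=\{\mathbf y:\ \exists\,\mathbf u,\ (\mathbf y,\mathbf u)\in\mathcal H,\ \mathbf B_j(\mathbf y,\mathbf u)\succeq0\text{ for all }j\in[R]\},
$$

where $\mathcal H$ is an affine subspace and each $\mathbf B_j$ is an affine map into the symmetric matrices of order at most $d$.

Lifts of order one are linear programs, and their least size is the *extension complexity* of $\mathcal Q$. A constraint $\|\mathbf u\|_2\le t$ with $\mathbf u\in\mathbb R^g$ can be written with at most $g$ blocks of order two. For example, the latent group lasso ball has a lift of order two whose size is linear in the total size of the groups.

**Definition 2.** An **exact relaxation** of $\mathcal F$ is a convex set $\mathcal Q\supseteq\mathcal F$ with $\sup_{\mathbf y\in\mathcal Q}\mathbf w^\top\mathbf y=f(\mathbf w)$ for all $\mathbf w\ge0$.

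The set $\mathcal Q$ may depend on the structure and on the budgets. The signal enters through the objective.

**Definition 3.** For $1<p\le\infty$, the **atomic ball** of $\mathcal F$ is the convex hull of the vectors $\mathbf z$ with $\|\mathbf z\|_p\le1$ and $\operatorname{supp}(\mathbf z)\subseteq\operatorname{supp}(\mathbf y)$ for some $\mathbf y\in\mathcal F$.

**Definition 4.** A **pure dynamic program** for $\mathcal F$ is a circuit of binary $\max$ and $+$ gates that outputs $f(\mathbf w)$ for all $\mathbf w\ge0$. Its inputs are the $w_i$ and real constants.

The remaining definitions describe the objects that we will find inside the models.

**Definition 5.** A nonzero subspace $V\subseteq\mathbb R^k$ is **intersecting** if it is spanned by integer vectors and every nonzero vector of $V$ has more than $k/2$ nonzero entries.

We use two examples, of dimensions two and three:

$$
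V_3=\Big\{\mathbf v\in\mathbb R^3:\sum_iv_i=0\Big\},\qquad
V_5=\Big\{\mathbf v\in\mathbb R^5:\sum_iv_i=\sum_i(i+1)v_i=0\Big\}.
$$

The second is intersecting because any two of the vectors $(1,i+1)$ are linearly independent.

**Definition 6.** Let $\mathcal Z\subset\mathbb Z^k$ be finite. A function $s$ on $\mathcal Z$ is **separable** if it has the form $s(\tau)=\sum_is_i(\tau_i)$. An **$(R,d)$-factorization** of a family $\mathcal S$ of functions on $\mathcal Z$ consists of positive semidefinite $d\times d$ matrices $\mathbf A_j(s)$ and $\mathbf B_j(\tau)$ such that

$$
s(\tau)=\sum_{j=1}^R\langle\mathbf A_j(s),\mathbf B_j(\tau)\rangle\qquad\text{for all }s\in\mathcal S,\ \tau\in\mathcal Z.
$$

## III. Size of exact relaxations

We first state our main tool, and then turn it into a statement about models. Its proof is given in Appendix A.

**Theorem 1.** *For every intersecting subspace $V\subseteq\mathbb R^k$ there is a constant $C$ with the following property. For every nonempty finite set $\mathcal Z\subset\mathbb Z^k$ contained in a translate of $V$, there is a finite family $\mathcal S$ of nonnegative separable functions on $\mathcal Z$ whose $(R,d)$-factorizations all satisfy*

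$$
R\ \ge\ |\mathcal Z|\,/\,(2d)^C.
$$

The link between lifts and factorizations is standard [13], [14]. We include the form that we need.

**Lemma 1.** *Let $\mathcal Q$ have a lift of size $R$ and order $d$. If the points $\mathbf q_\tau$ lie in $\mathcal Q$ and the affine functions $h_s$ are nonnegative on $\mathcal Q$, then the array $h_s(\mathbf q_\tau)$ has an $(R+1,d)$-factorization.*

*Proof.* Take a point in the relative interior of the lifted feasible set. The range of $\mathbf B_j$ at this point contains its range at every feasible point. Replace $\mathcal H$ by the affine hull of the feasible set, and restrict each $\mathbf B_j$ to that range. The feasible set is unchanged, and the system is now strictly feasible.

By semidefinite duality, $h_s=c_s+\sum_j\langle\mathbf A_j(s),\mathbf B_j\rangle$ on $\mathcal H$, with $c_s\ge0$ and $\mathbf A_j(s)\succeq0$. Evaluate this identity at a feasible point above each $\mathbf q_\tau$. The constant takes one more block, and smaller blocks are padded with zeros. ∎

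Separable functions of $\tau$ are affine functions of the tuple of unit vectors $(\mathbf e_{\tau_1},\dots,\mathbf e_{\tau_k})$. Moreover, every polytope is the projection of a simplex with as many vertices. Theorem 1 and Lemma 1 therefore give the following.

**Corollary 1.** *For $\mathcal Z$ as in Theorem 1 with $|\mathcal Z|\ge2$, the polytope $\operatorname{conv}\{(\mathbf e_{\tau_1},\dots,\mathbf e_{\tau_k}):\tau\in\mathcal Z\}$ has extension complexity $\Theta(|\mathcal Z|)$. In particular, the convolution polytope $\operatorname{conv}\{(\mathbf e_i,\mathbf e_j,\mathbf e_{i+j}):i,j\in[n]\}$ has extension complexity $\Theta(n^2)$.*

To apply the theorem to a model, we look for one signal whose best approximations are indexed by $\mathcal Z$.

**Definition 7.** A model $\mathcal F$ **encodes** $\mathcal Z$ if there are a strictly positive vector $\mathbf w^0$, with set of maximizers $\mathcal F_0\subseteq\mathcal F$, and a surjection $\pi:\mathcal F_0\to\mathcal Z$ with the following property. For each $i\in[k]$ and $a\in\mathbb Z$, the indicator of $\pi(\mathbf y)_i=a$ agrees on $\mathcal F_0$ with an affine function of $\mathbf y$.

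**Proposition 1.** *Let $\mathcal Z$ and $C$ be as in Theorem 1, and let $\mathcal F$ encode $\mathcal Z$.*

1. *Every lift of order $d$ of an exact relaxation of $\mathcal F$ has size at least $|\mathcal Z|/(2d)^C-1$.*
2. *The same bound holds for every atomic ball of $\mathcal F$.*
3. *Every pure dynamic program for $\mathcal F$ has at least $(|\mathcal Z|/2^C-N-2)/2$ gates.*

*Proof.* Scale $\mathbf w^0$ so that $f(\mathbf w^0)=1$, and choose $\mathbf y^\tau\in\pi^{-1}(\tau)$ for each $\tau$. Each $s$ in the family $\mathcal S$ of Theorem 1 is separable, so we can write $s(\pi(\mathbf y))=c_s-\mathbf u_s^\top\mathbf y$ on $\mathcal F_0$. Put $\mathbf w_s=\mathbf w^0+\epsilon\mathbf u_s$ and $t_s=1+\epsilon c_s$. For all sufficiently small $\epsilon>0$,

$$
\mathbf w_s>0,\qquad f(\mathbf w_s)\le t_s,\qquad t_s-\mathbf w_s^\top\mathbf y^\tau=\epsilon\,s(\tau). \tag{2}
$$

Indeed, $\mathbf w_s^\top\mathbf y\le t_s$ holds on $\mathcal F_0$ because $s\ge0$, and on the rest of $\mathcal F$ because it is strict at $\epsilon=0$.

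1) By exactness, $t_s-\mathbf w_s^\top\mathbf y$ is nonnegative on the relaxation. By (2) and Lemma 1, a lift of size $R$ gives an $(R+1,d)$-factorization of $\mathcal S$.

2) Let $1/p+1/q=1$. By Hölder's inequality, $t_s^{1/q}-\sum_iw_{s,i}^{1/q}z_i$ is nonnegative on the atomic ball. The ball contains the point with entries $(w_i^0)^{1/p}y_i^\tau$, where this function equals

$$
(1+\epsilon c_s)^{1/q}-\sum_iy_i^\tau w_i^0\Big(1+\frac{\epsilon u_{s,i}}{w_i^0}\Big)^{1/q}=\frac\epsilon q\,s(\tau)+O(\epsilon^2).
$$

Thus the array $s(\tau)$ is a limit of arrays with $(R+1,d)$-factorizations. Such arrays form a closed set, by the following argument from [20]. In each block, restrict to the range of $\sum_\tau\mathbf B_j(\tau)$ and apply a congruence that makes this sum the identity. Then $\mathbf B_j(\tau)\preceq\mathbf I$, and $\operatorname{tr}\mathbf A_j(s)$ is at most a row sum of the array. The factors are therefore bounded, and a subsequence of them converges.

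3) We use the known conversion of circuits into linear programs (see [12]). Given $R$ gates, introduce a variable for each. Require it to be at least both inputs at a $\max$ gate, and at least their sum at a $+$ gate. This describes $\{(\mathbf w,t):\mathbf w\ge0,\ t\ge f(\mathbf w)\}$ with at most $2R+N+1$ inequalities. Apply Lemma 1 to the points $(\mathbf w_s,t_s)$ and the functions $t-\mathbf w^\top\mathbf y^\tau$. By (2), this gives a $(2R+N+2,1)$-factorization of $\mathcal S$. ∎

We say that a family of models **requires size** $\Omega(R)$ if all three quantities in Proposition 1 are $\Omega(R)$ for every fixed $d$. In the results below, the hidden constant depends on $d$ only through the factor $(2d)^{-C}$.

## IV. Acyclic constraints

We use one construction for both the group budget and sparsity within groups. The structure $\mathfrak G_{k,n}$ has a *cell* for each $i\in[k]$ and $j\in[n]$, consisting of the three groups

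$$
\mathcal A_{ij}=\{p_{ij},\,q_{ij},\,m_{ij}\},\qquad
\mathcal B_{ij}=\{p_{ij},\,p'_{ij},\,q_{i,j-1}\},\qquad
\mathcal C_{ij}=\{p'_{ij}\}\cup\mathcal E_{ij}.
$$

Here $\mathcal E_{ij}$ is a set of $i$ new elements, and $q_{i0}$ and $q_{in}$ are omitted. We call the $k(3n-1)$ elements $p,p',q$ *shared* and the others *private*.

For each $i$, the intersection graph contains the path $\mathcal B_{i1},\mathcal A_{i1},\mathcal B_{i2},\mathcal A_{i2},\dots$, with a leaf $\mathcal C_{ij}$ attached to each $\mathcal B_{ij}$. There are no other edges. The structure is therefore acyclic with maximum degree three, and for $k\le5$ its groups have at most six elements.

**Theorem 2.** *Let $n$ be even.*

1. *The model $\mathcal F(\mathfrak G_{3,n},G)$ with $G=9n/2$ requires size $\Omega(n^2)$. Here $M=9n$ and $N=18n-3$.*
2. *The model $\mathcal F(\mathfrak G_{5,n},G,K)$ with $G=15n/2$ and $K=25n-5$ requires size $\Omega(n^3)$. Here $M=15n$ and $N=35n-5$.*

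*Both bounds are attained, up to constant factors, by exact linear relaxations and by pure dynamic programs.*

*Proof.* In both cases $G=3kn/2$. Define $\mathbf u$ by giving weight $2kn+1$ to each shared element, weight $1$ to $m_{ij}$, and weight $1/i$ to each element of $\mathcal E_{ij}$. The private elements have total weight $2kn$. Hence a support that misses a shared element is worse than any support that contains them all.

Consider a support containing all shared elements, and a cover of it by at most $G$ groups. To cover $p_{ij}$ and $p'_{ij}$, each cell must use $\mathcal B$, or both $\mathcal A$ and $\mathcal C$. The possibilities are as follows.

| Groups used in the cell | Their number $t$ | Private weight available |
|---|---|---|
| $\mathcal B$ (the cell is *off*) | 1 | 0 |
| $\mathcal A,\mathcal C$ (the cell is *on*) | 2 | 2 |
| $\mathcal A,\mathcal B$ or $\mathcal B,\mathcal C$ | 2 | 1 |
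| $\mathcal A,\mathcal B,\mathcal C$ | 3 | 2 |

The private weight in a cell is at most $2(t-1)$, so its total is at most $2(G-kn)=kn$. Equality holds exactly when $kn/2$ cells are on, the others are off, and all private elements of the cells that are on are selected.

The element $q_{ij}$ is then covered unless cell $(i,j)$ is off and cell $(i,j+1)$ is on. So the cells that are on are those with $j\le\tau_i$, for some

$$
\tau\in\{0,\dots,n\}^k,\qquad\sum_i\tau_i=kn/2. \tag{3}
$$

Conversely, each such $\tau$ gives a support $\mathbf y^\tau$ that attains equality. These are all the maximizers of $\mathbf u$ under the group budget.

For $k=3$, take $\mathbf w^0=\mathbf u$, and let $\mathcal Z$ be the set of solutions of (3).

For $k=5$, take $\mathbf w^0=\mathbf u+\mathbf 1$. The support $\mathbf y^\tau$ has $15n-5+\sum_i(i+1)\tau_i$ elements, which equals $K$ at $\tau=(n/2)\mathbf 1$. Hence $\mathbf u$ and $\mathbf 1$ can be maximized simultaneously over the model. The maximizers of $\mathbf w^0$ are therefore the $\mathbf y^\tau$ for which $\tau$ satisfies (3) and $\sum_i(i+1)\tau_i=10n$. Let $\mathcal Z$ be the set of these $\tau$.

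In both cases the indicator of $\tau_i=a$, for $0\le a\le n$, is $y(m_{ia})-y(m_{i,a+1})$, with the conventions $y(m_{i0})=1$ and $y(m_{i,n+1})=0$. So the model encodes $\mathcal Z$, which lies in a translate of $V_k$. The set $\mathcal Z$ contains $(n/2)\mathbf 1+\mathbf v$ for every $\mathbf v\in V_k\cap\mathbb Z^k$ with $\|\mathbf v\|_\infty\le n/2$. It thus has $\Omega(n^2)$ points for $k=3$ and $\Omega(n^3)$ points for $k=5$, and Proposition 1 gives the lower bounds.

For the upper bounds, scan the cells in order. Record whether the preceding group $\mathcal A$ is used, the number of groups used, and, in the second case, the number of elements selected. In each cell there are $O(1)$ choices of groups and of covered elements, where $q_{i,j-1}$ is decided in cell $(i,j)$. Problem (1) becomes a longest path problem in an acyclic network with $O(n^2)$ or $O(n^3)$ arcs. This is a pure dynamic program, and the unit flows in the network project onto $\operatorname{conv}\mathcal F$. ∎

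**Remark 1.** The covering constraints of these structures are totally unimodular [1]. Without budgets, $O(n)$ inequalities therefore describe the convex hull of all selections of groups and covered elements. Theorem 2 shows that one budget raises the exponent from one to two, and that two budgets raise it to three.

## V. Hierarchical constraints

On any tree, scan the nodes in depth-first order, and either select the current node or skip its whole subtree [3]. Recording the number of selected nodes gives an acyclic network with $O(NK)$ arcs. As above, this yields a pure dynamic program and an exact linear relaxation of size $O(NK)$.

For the lower bounds we specify $\mathbf w^0$ by priorities. Suppose that we maximize the number of selected nodes, and then break ties by linear objectives $\mathbf u_1,\mathbf u_2,\dots$ in this order. For small $\epsilon>0$, the resulting supports are exactly the maximizers of the positive vector $\mathbf 1+\epsilon\mathbf u_1+\epsilon^2\mathbf u_2+\cdots$.

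### A. General trees

The following example represents integers by lengths of paths, as in [7].

**Proposition 2.** *For all sufficiently large $K$ and all $N\ge3K+2$, there is a tree $\mathcal T$ with $N$ nodes such that $\mathcal F(\mathcal T,K)$ requires size $\Omega(NK)$.*

*Proof.* Give the root $b=\lfloor(N-1)/(3K+1)\rfloor$ children, numbered from $0$. Attach three paths of $K$ nodes to each child, and use any remaining nodes to lengthen one path.

Maximize the number of selected nodes, and then minimize the number of selected children of the root. An optimal support contains one child $c$ and initial segments of its three paths, of lengths $a_1+a_2+a_3=K-2$. Map this support to

$$
\tau=(a_1+cK,\ a_2+cK,\ a_3-2cK).
$$

These $b\binom K2$ points lie in a translate of $V_3$. Each $\tau_i$ determines $c$ and $a_i$. The indicator of a given value of $\tau_i$ is the difference of the variables at positions $a_i$ and $a_i+1$ on the corresponding path, where the child has position $0$. Proposition 1 now applies. ∎

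### B. Regular trees

Wavelet trees have logarithmic depth and do not contain this example. Nevertheless, they are almost as hard.

**Theorem 3.** *Fix $D\ge2$, and let $\mathcal T$ be the complete $D$-ary tree of height $H$ with $N$ nodes. For all sufficiently large $K$ with $2H\le K\le N/2$, the model $\mathcal F(\mathcal T,K)$ requires size $\Omega(NK/\log^2K)$.*

The proof is given in Appendix B.

**Remark 2.** For polynomially bounded integer weights, [9] solves this model selection problem in time $O(N^{2-c})$ for some $c>0$. When $K=\Theta(N)$, the problem can therefore be solved polynomially faster than any exact linear or second-order cone relaxation can be written down.

## VI. Conclusions

The failures of relaxations observed in [1] are shared by all small linear and second-order cone relaxations. Exactness costs $\Theta(MG)$ or $\Theta(MGK)$ constraints on the acyclic structures of Section IV, and $NK$ constraints, up to a factor $O(\log^2K)$, on regular trees. For fixed $D$, the tree algorithms of [1], [2] are optimal among pure dynamic programs up to the same factor.

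Several questions remain. We do not know whether the logarithmic factor is necessary. Our group structures have $G=\Theta(M)$, and the case of a much smaller group budget is open. The bounds do not cover a single semidefinite constraint of large order, or relaxations that are only approximately exact. Finally, the constants in the proofs are very small, so the results describe growth rates rather than practical sizes.

## Appendix A. Proof of Theorem 1

We first explain the idea, and then give the proof in four steps.

### A. An informal account

We map $\mathcal Z$ into a torus of constant dimension by a random affine map, and evaluate a fixed nonnegative test function there. The test function equals one near the origin, and it vanishes on many translates of that neighborhood.

Now suppose that one block of a factorization is spread over many points of $\mathcal Z$. We show that the image of these points is, with high probability, almost invariant under one of those translations. The block vanishes wherever the test function does, so it also has little mass near the origin. Each block can thus account for only a bounded number of the points that land near the origin. On average, a constant fraction of $\mathcal Z$ lands there.

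The final accounting is a form of the hyperplane separation bound used in [16]. The partition into spread sets is modeled on density-restoring partitions [21], and the bound on the span of large Fourier coefficients is in the spirit of Chang's lemma [22].

Let $m=\dim V$, and let the columns of $\mathbf E\in\mathbb Z^{k\times m}$ be a basis of the lattice $V\cap\mathbb Z^k$. Fix $\tau^0\in\mathcal Z$. Writing $\tau=\tau^0+\mathbf Ez$, we identify $\mathcal Z$ with a set of points $z\in\mathbb Z^m$. Let $\mathbb T=\mathbb R/\mathbb Z$. The absolute value of an element of $\mathbb T$ is its distance to the nearest integer. All constants in this appendix depend only on $V$.

### B. The test function

**Lemma 2.** *There are an integer $r$, a number $\varepsilon\in(0,1/2)$ and Borel functions $g_1,\dots,g_k$ on $\mathbb T^r$, each with finitely many values, with the following properties. For $\mathbf X\in\mathbb T^{m\times r}$, let $(\mathbf{EX})_i$ denote row $i$ of $\mathbf{EX}$, and put*

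$$
S(\mathbf X)=1+\sum_{i=1}^kg_i\big((\mathbf{EX})_i\big),\qquad\mathcal N=\{\mathbf X:\ |X_{ij}|\le\varepsilon\text{ for all }i,j\}.
$$

*(a) $0\le S\le\sigma$ everywhere, where $\sigma=1+k^2$.*

*(b) $S=1$ on $\mathcal N$.*

*(c) For every nonzero $\theta\in\mathbb R^m$ and every subspace $U\subseteq\mathbb R^r$ with $\dim U<2m^2$, there is $h\in U^\perp$ such that $S=0$ on $\theta h^\top+\mathcal N$.*

*Proof.* We need two constants. First, $V$ is the kernel of an integer matrix $\mathbf P$. Choose $\rho\in(0,1/2)$ so that $\|\mathbf{Pv}\|_\infty<1$ whenever $\|\mathbf v\|_\infty\le\rho$. Since $\mathbf P$ maps $V+\mathbb Z^k$ to integer vectors,

$$
\mathbf v\in V+\mathbb Z^k,\ \ \|\mathbf v\|_\infty\le\rho\quad\Longrightarrow\quad\mathbf v\in V. \tag{4}
$$

Second, restriction to any set of at least $k/2$ coordinates is injective on $V$. So there is $\gamma\ge1$ such that, for every $a>0$,

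$$
\mathbf v\in V,\ \ \|\mathbf v\|_\infty>\gamma a\quad\Longrightarrow\quad|v_i|>a\text{ for more than }k/2\text{ indices }i. \tag{5}
$$

Set $\Gamma=4\gamma$ and $a=\rho\Gamma^{-k}$. Choose $\varepsilon$ so that all entries of $\mathbf{EX}$ have absolute value at most $a/2$ when $\mathbf X\in\mathcal N$.

Let $r=2m^2(2^k-1)$. Divide the $r$ coordinates into *segments* of length $2m^2$, one for each nonempty $J\subseteq[k]$. A segment of $u\in\mathbb T^r$ is *low* if its largest absolute value is at most $a$. It is *high* if this value lies in $(\gamma a,\rho]$. Define

$$
g_i(u)=\begin{cases}
0&\text{if all segments are low,}\\
-1/|J|&\text{if }i\in J\text{, segment }J\text{ is high, and all other segments are low,}\\
k&\text{otherwise.}
\end{cases}
$$

Property (b) and the upper bound in (a) are immediate. If some row of $\mathbf{EX}$ falls in the third case, then $S\ge1+k-(k-1)>0$.

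Otherwise every segment of every row is low or high. By (4), the columns of $\mathbf{EX}$, represented in $[-\rho,\rho]^k$, lie in $V$. By (5), a segment that is high in one row is not low, and hence is high, in more than $k/2$ rows. Two such segments would be high in a common row, which would then fall in the third case. So at most one segment $J$ is high anywhere, and only rows $i\in J$ contribute $-1/|J|$. This proves $S\ge0$.

For (c), rescale $\theta$ so that $\mathbf v=\mathbf E\theta$ has $\|\mathbf v\|_\infty=1$. At most $k-1$ of the numbers $|v_i|$ are less than one. Hence some interval $(\Gamma^{-j},\Gamma^{1-j})$ with $j\in[k]$ contains none of them. Put $\lambda=a\Gamma^j/2\le\rho/2$ and $J=\{i:|v_i|\ge\Gamma^{1-j}\}$, which is nonempty. Then

$$
2\gamma a\le\lambda|v_i|\le\rho/2\quad(i\in J),\qquad\qquad\lambda|v_i|\le a/2\quad(i\notin J).
$$

Since $\dim U<2m^2$, there is $h\in U^\perp$ supported on segment $J$ with $\|h\|_\infty=\lambda$. For $\mathbf X\in\theta h^\top+\mathcal N$, row $i$ of $\mathbf{EX}$ is within $a/2$ of $v_ih^\top$ in every entry. So segment $J$ is high in the rows $i\in J$, and everything else is low. Thus $S(\mathbf X)=0$. ∎

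Choose $\xi\in\mathbb T^r$ and $\zeta\in\mathbb T^{m\times r}$ uniformly and independently, and define

$$
\Phi(z)=z\xi^\top+\zeta,\qquad s(z)=S(\Phi(z)).
$$

Row $i$ of $\mathbf E\Phi(z)$ is $(\tau_i-\tau_i^0)\xi^\top+(\mathbf E\zeta)_i$, which depends on $\tau$ only through $\tau_i$. So $s$ is nonnegative and separable. As $\xi$ and $\zeta$ vary, only finitely many functions on $\mathcal Z$ arise. They form the family $\mathcal S$.

### C. Translating a spread set

Write $e(t)=\exp(2\pi\mathrm it)$, and let

$$
\psi(\mathbf X)=\prod_{i,j}\max\{0,\,1-|X_{ij}|/\varepsilon\}=\sum_{\Lambda\in\mathbb Z^{m\times r}}\hat\psi(\Lambda)\,e(\langle\Lambda,\mathbf X\rangle).
$$

This function takes values in $[0,1]$, vanishes outside $\mathcal N$, and has mean $\mu=\varepsilon^{mr}$. Each factor has Fourier coefficients $\varepsilon\,(\sin(\pi\varepsilon n)/(\pi\varepsilon n))^2$. Hence the $\hat\psi(\Lambda)$ are nonnegative and sum to $\psi(0)=1$, and those with an entry of absolute value above $B$ sum to $O(1/B)$.

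Given the order $d$ of a factorization, set

$$
\delta=\frac\mu{2\sigma},\qquad\eta=\frac\delta{6d}.
$$

Fix a set $\mathcal L$ of at most $(C_1/\eta)^{mr}$ frequencies such that $\sum_{\Lambda\notin\mathcal L}\hat\psi(\Lambda)\le\eta$.

In the next two lemmas, each point $z$ carries a fixed positive semidefinite matrix $\mathbf V_z$, and the *mass* of a set $T$ is $\nu(T)=\sum_{z\in T}\operatorname{tr}\mathbf V_z$. A set $T$ of positive mass is *$\Delta$-spread* if it has at least two points and every proper affine subspace of its affine hull contains at most a $1/\Delta$ fraction of its mass. Matrix norms are Frobenius norms, so $\|\mathbf V_z\|\le\operatorname{tr}\mathbf V_z$.

**Lemma 3.** *Let $T\subseteq\mathcal Z$ be $\Delta$-spread. Except with probability at most $(|\mathcal L|/(\eta^2\Delta))^{2m}$, there are numbers $c_z$, nonzero only where $s(z)=0$, such that*

$$
\Big\|\sum_{z\in T}\big(\psi(\Phi(z))-c_z\big)\mathbf V_z\Big\|\le4\eta\,\nu(T).
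$$

*Proof.* Let $W\ne\{0\}$ be the real span of the differences of points of $T$, and put

$$
\mathbf F(\Lambda)=\frac1{\nu(T)}\sum_{z\in T}e(\xi^\top\Lambda^\top z)\,\mathbf V_z.
$$

Then $\|\mathbf F(\Lambda)\|\le1$. Call $\Lambda\in\mathcal L$ *large* if $\|\mathbf F(\Lambda)\|>\eta$. Call a sequence $\Lambda_1,\dots,\Lambda_t\in\mathcal L$ a *chain* if, for every $j$, the space $\Lambda_j^\top W$ is not contained in $\sum_{i<j}\Lambda_i^\top W$.

Fix a chain. Expand the squares, integrate over $\xi$, and use $\langle\mathbf V_z,\mathbf V_{z'}\rangle\le\operatorname{tr}\mathbf V_z\operatorname{tr}\mathbf V_{z'}$. This gives

$$
\mathbb E\prod_{j=1}^t\|\mathbf F(\Lambda_j)\|^2\le\Pr\Big[\sum_{j=1}^t\Lambda_j^\top(z_j-z_j')=0\Big], \tag{6}
$$

where the $z_j,z_j'$ are drawn independently from $T$ in proportion to mass.

For each $j$, choose a linear functional $\alpha_j$ that vanishes on $\sum_{i<j}\Lambda_i^\top W$ but not on $\Lambda_j^\top W$. Applying it to the equation in (6) determines $\alpha_j(\Lambda_j^\top z_j)$ from the primed points and $z_{j+1},\dots,z_t$. Reveal the primed points first, and then $z_t,z_{t-1},\dots,z_1$. Each $z_j$ must lie in a proper affine subspace of the hull of $T$ that is fixed by the points already revealed. The right side of (6) is therefore at most $\Delta^{-t}$.

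By Markov's inequality, all members of the chain are large with probability at most $(\eta^2\Delta)^{-t}$. By a union bound, outside an event of the stated probability there is no chain of $2m$ large frequencies.

In that case, take a chain of large frequencies that cannot be extended, possibly the empty one, and let $U=\sum_j\Lambda_j^\top W$. Then $\dim U\le m(2m-1)$, and $\Lambda^\top W\subseteq U$ for every large $\Lambda$. Choose a nonzero $\theta\in W$, take $h$ from Lemma 2(c), and put

$$
\mathbf Y=\theta h^\top,\qquad c_z=\psi(\Phi(z)-\mathbf Y).
$$

If $c_z\ne0$, then $\Phi(z)\in\mathbf Y+\mathcal N$, and so $s(z)=0$. The sum in the lemma equals

$$
\nu(T)\sum_\Lambda\hat\psi(\Lambda)\,e(\langle\Lambda,\zeta\rangle)\,\big(1-e(-\langle\Lambda,\mathbf Y\rangle)\big)\,\mathbf F(\Lambda).
$$

Large frequencies contribute nothing, because $\langle\Lambda,\mathbf Y\rangle=h^\top\Lambda^\top\theta=0$. The other frequencies in $\mathcal L$ contribute at most $2\eta\,\nu(T)$ in norm, and so do those outside $\mathcal L$. ∎

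### D. Sets without heavy points

**Lemma 4.** *Let $L\ge1$, and let $T\subseteq\mathcal Z$ have mass at most $d$, with each point of mass at most $1/L$. Except with probability at most $(2d)^{C_2}/L^2$, there are numbers $c_z$, nonzero only where $s(z)=0$, such that*

$$
\Big\|\sum_{z\in T}\big(\psi(\Phi(z))-c_z\big)\mathbf V_z\Big\|\le\delta.
$$

*Proof.* We bound the failure probability by

$$
\frac d\eta\Big(\frac{|\mathcal L|}{\eta^2}\Big)^{2m}\frac1{(\eta L)^2}, \tag{7}
$$

which has the required form. If $\eta L\le1$, then (7) is at least one and there is nothing to prove. Otherwise let $\Delta=(\eta L)^{1/m}>1$.

We claim that every subset of $T$ of mass greater than $\eta$ contains a $\Delta$-spread set. As long as a proper affine subspace of the current hull contains more than a $1/\Delta$ fraction of the current mass, pass to the points in it. Each step lowers the dimension, so there are at most $m$ steps. The final set has mass greater than $\eta/\Delta^m=1/L$, so it has at least two points. This proves the claim.

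By repeated removal, partition $T$ into $\Delta$-spread pieces and a remainder of mass at most $\eta$. The partition does not depend on $\xi$ or $\zeta$. Apply Lemma 3 to each piece. The expected total mass of the pieces on which it fails is at most $d\,(|\mathcal L|/(\eta^2\Delta))^{2m}$. By Markov's inequality, this mass exceeds $\eta$ with probability at most (7).

When it does not, use the numbers $c_z$ of Lemma 3 on the successful pieces, and set $c_z=0$ elsewhere. The total error is at most $4\eta d+2\eta\le\delta$. ∎

### E. The contribution of one block

Take an $(R,d)$-factorization of $\mathcal S$, and consider one block, with factors $\mathbf A(s)$ and $\mathbf B(z)$. For the random function $s$, write

$$
b(z)=\langle\mathbf A(s),\mathbf B(z)\rangle,\qquad X=\sum_{z\in\mathcal Z}\big(\psi(\Phi(z))-\delta\big)\,b(z).
$$

All blocks are nonnegative, so $0\le b(z)\le s(z)\le\sigma$.

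**Lemma 5.** $\mathbb EX\le(2d)^{C_3}$.

*Proof.* Fix an integer $L\ge1$. We first remove the heavy points, by a matrix version of the leverage reweighting of Cohen et al. [23].

Since $\mathcal S$ is finite, we can choose $\beta>0$ with $\beta\operatorname{tr}\mathbf A(s)\le1$ for all $s\in\mathcal S$. Over $\omega\in(0,1]^{\mathcal Z}$, minimize

$$
\log\det\mathbf Q-\frac1L\sum_z\log\omega_z,\qquad\text{where }\ \mathbf Q=\beta\mathbf I+\sum_z\omega_z\mathbf B(z).
$$

The first term is bounded below, so the objective tends to infinity when any $\omega_z$ tends to zero. Hence a minimizer exists. Differentiating in $\log\omega_z$ shows that, at the minimizer,

$$
\omega_z\langle\mathbf Q^{-1},\mathbf B(z)\rangle\le1/L,
$$

with equality whenever $\omega_z<1$. The left sides sum to $d-\beta\operatorname{tr}\mathbf Q^{-1}\le d$. So the set $T=\{z:\omega_z=1\}$ omits at most $dL$ points.

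The matrices $\mathbf V_z=\mathbf Q^{-1/2}\mathbf B(z)\mathbf Q^{-1/2}$, for $z\in T$, do not depend on $\xi$ or $\zeta$, and they satisfy the hypotheses of Lemma 4. With $\mathbf A'=\mathbf Q^{1/2}\mathbf A(s)\mathbf Q^{1/2}$, we have

$$
b(z)=\langle\mathbf A',\mathbf V_z\rangle,\qquad\|\mathbf A'\|\le\langle\mathbf A(s),\mathbf Q\rangle\le1+\sum_{z\in\mathcal Z}b(z).
$$

Suppose that the conclusion of Lemma 4 holds. Since $b\le s$, we have $c_zb(z)=0$ for all $z\in T$. Taking the inner product with $\mathbf A'$ therefore gives

$$
\sum_{z\in T}\psi(\Phi(z))\,b(z)\le\delta\Big(1+\sum_{z\in\mathcal Z}b(z)\Big).
$$

The omitted points contribute at most $\sigma dL$, so $X\le\sigma dL+\delta\le(\sigma+1)dL$.

We have shown that $\Pr[X>(\sigma+1)dL]\le(2d)^{C_2}/L^2$ for every integer $L\ge1$. Summing these tail bounds gives $\mathbb EX\le(\sigma+1)d\,(1+2(2d)^{C_2})$. ∎

*Proof of Theorem 1.* Each $\Phi(z)$ is uniform on the torus, and $S=1$ wherever $\psi>0$. Summing Lemma 5 over the $R$ blocks gives

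$$
R\,(2d)^{C_3}\ \ge\ \sum_{z\in\mathcal Z}\mathbb E\big[(\psi(\Phi(z))-\delta)\,s(z)\big]\ \ge\ |\mathcal Z|\,(\mu-\delta\sigma)\ =\ \frac\mu2\,|\mathcal Z|.
$$

Since $2d\ge2$, the constant $\mu/2$ can be absorbed into the exponent. ∎

## Appendix B. Proof of Theorem 3

We group the nodes into connected *clusters*, which will be selected whole or not at all. Their sizes are chosen so that reaching the node with base-$D$ address $v$ uses eight times as many nodes as the integer written by $v$. The budget then imposes a linear equation on three addresses. To make room for the clusters, we give up the addresses that contain a long run of zeros.

### A. Parameters

Let $N_h=(D^{h+1}-1)/(D-1)$, and let $h$ be the least integer with $N_h\ge2K$. Then $h\le H$ and $K<D^h\le N_h\le2DK$. Put

$$
r=\lceil\log_D(10h)\rceil,\qquad\ell=h-r-7,\qquad n=D^\ell.
$$

For large $K$ we have $\ell\ge1$, $n=\Omega(K/\log K)$ and $8n\le K/4$.

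Call the nodes of depth at most $H-h$ *top nodes*. Call the subtrees rooted at depth $H-h$ *copies*, and number them from $0$. There are $D^{H-h}\ge N/(4DK)$ copies.

In each copy, choose three nodes three levels below its root. Their subtrees are the *selectors* $1,2,3$ of the copy. They have height $\ell+r+4$, and together they contain at most $3N_h/8$ nodes.

### B. The clusters

Address the nodes of a selector by words over $\{0,\dots,D-1\}$, with the empty word at its root. A word is *admissible* if it has no $r$ consecutive zeros. A *head* is an admissible word of length at most $\ell+1$ that is empty or ends in a nonzero digit.

The *region* of a head $u$ consists of the nodes $u0^j$ with $0\le j<r$, together with the whole subtree at $u0^r$. It is connected and has at least $D^{\ell+4-|u|}$ nodes. Distinct heads have disjoint regions. Indeed, we recover $u$ from any word in its region by cutting the word before its first run of $r$ zeros, if there is one, and deleting trailing zeros.

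For $|u|\le\ell$, the *stem* of $u$ consists of the words $u0^j$ with $0\le j<r$ and $|u|+j\le\ell$. We choose three kinds of clusters.

1. **Inner clusters.** For each head $u$ with $1\le|u|\le\ell$ and last digit $a$, choose a connected subset of its region that contains its stem and has $8aD^{\ell-|u|}$ nodes. This is possible because
$$\ell-|u|+1\le8aD^{\ell-|u|}\le D^{\ell+4-|u|}.$$

2. **Terminal clusters.** For each admissible word $v$ of length $\ell$ in selector $i$, choose a connected subset of the region of the head $v1$ that contains $v1$ and has $2^{i-1}$ nodes. We call it the terminal of $v$.

3. **The base cluster.** In each copy, choose a connected set of $K-(H-h)-(8n-1)$ nodes that contains the root of the copy and meets each selector exactly in the stem of the empty word. This size lies between $K/4$ and $K$. At most $3r+7$ nodes are forced, and at least $5N_h/8\ge K$ nodes of the copy lie outside the selectors. So such a set exists for large $K$.

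These clusters are disjoint. The parent of the head of an inner or terminal cluster is an admissible word of length at most $\ell$. It lies in the stem of the head obtained by deleting its trailing zeros, and hence in an inner cluster or the base. The clusters of a copy thus form a tree rooted at the base.

Let $\operatorname{val}(v)\in\{0,\dots,n-1\}$ be the integer with base-$D$ digits $v$. The inner clusters between the base and the terminal of $v$ are headed by the prefixes of $v$ that end in a nonzero digit. Their total size is therefore $8\operatorname{val}(v)$.

Give a non-base cluster with head $u$ the *cost* $|u|-|u'|>0$, where $u'$ is the head of its parent cluster, taken to be empty for the base. Every route from the base to a terminal then has cost $\ell+1$.

### C. The optimal supports

Call a support *canonical* if it consists of the path from the root of $\mathcal T$ to one copy, the base of that copy, and the routes to the terminals of three words $v_1,v_2,v_3$, one in each selector, such that

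$$
\operatorname{val}(v_1)+\operatorname{val}(v_2)+\operatorname{val}(v_3)=n-1. \tag{8}
$$

The routes contain $8(n-1)+7=8n-1$ nodes, so a canonical support has exactly $K$ nodes.

At most $\ell D^{-r}n\le n/10$ words of length $\ell$ are inadmissible. Equation (8) has $n(n+1)/2$ solutions in arbitrary words, and a given word occurs in a given position in at most $n$ of them. Each copy therefore has at least $n^2/2-3n^2/10=n^2/5$ canonical supports.

**Lemma 6.** *The canonical supports are the maximizers of a positive weight vector over $\mathcal F(\mathcal T,K)$.*

*Proof.* We use five linear objectives in order of priority, as in Section V. At each stage all canonical supports are optimal.

1. *Maximize the number of nodes.* The optimum is $K$.

2. *Minimize the number of top nodes.* A support either consists of $K>H-h+1$ top nodes, or contains the path to the root of a copy. The optimum is $H-h+1$, and an optimal support lies within one such path and its copy.

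3. *Minimize the number of selected non-top nodes outside all clusters, plus the sum of $y_{\mathrm{parent}}-y_{\mathrm{child}}$ over the edges inside clusters.* Every term is nonnegative, and the optimum is zero. The part of the support in its copy is now a union of clusters that includes the base. The other selected clusters have total size $8n-1$.

4. *Minimize the number of terminals,* counted at their heads. Inner clusters have sizes divisible by eight, so the sizes of the selected terminals sum to $7$ modulo $8$. The only way to obtain this from at most three numbers in $\{1,2,4\}$ is $1+2+4$. An optimal support thus has exactly one terminal in each selector.

5. *Minimize the total cost,* again counted at the heads. The support contains the routes to its three terminals, which cost $3(\ell+1)$ together. Costs are positive, so an optimal support contains no further cluster. Counting its nodes gives (8).

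The supports that remain are exactly the canonical ones. ∎

*Proof of Theorem 3.* Map a canonical support in copy $c$ to

$$
\tau=\big(\operatorname{val}(v_1)+cn,\ \operatorname{val}(v_2)+cn,\ \operatorname{val}(v_3)-2cn\big).
$$

By (8), the set $\mathcal Z$ of these points lies in a translate of $V_3$. Each $\tau_i$ determines $c$ and $v_i$. The indicator of a given value of $\tau_i$ is the variable of the node $v_i1$ in selector $i$ of copy $c$. By Lemma 6, the model encodes $\mathcal Z$, and

$$
|\mathcal Z|\ \ge\ \frac N{4DK}\cdot\frac{n^2}5\ =\ \Omega\Big(\frac{NK}{\log^2K}\Big).
$$

Proposition 1 gives the result, since its additive terms are negligible for large $K$. ∎

## References

[1] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi, "Group-sparse model selection: Hardness and relaxations," arXiv:1303.3207.

[2] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," arXiv:1304.4570.

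[3] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Math. Oper. Res.*, 1983.

[4] B. Bah, J. Kurtz, and O. Schaudt, "Discrete optimization methods for group model selection in compressed sensing," arXiv:1904.01542.

[5] G. Obozinski and F. Bach, "Convex relaxation for combinatorial penalties," arXiv:1205.1240.

[6] M. El Halabi and V. Cevher, "A totally unimodular view of structured sparsity," arXiv:1411.1990.

[7] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *Proc. SODA*, 2017.

[8] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, "On problems equivalent to (min,+)-convolution," arXiv:1702.07669.

[9] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

[10] C. P. Schnorr, "A lower bound on the number of additions in monotone computations," *Theoret. Comput. Sci.*, 1976.

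[11] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings," *J. ACM*, 1982.

[12] C. Hertrich and M. Stargalla, "Tropical circuits with scalar multiplication gates," arXiv:2607.11540.

[13] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, 1991.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," arXiv:1111.0837.

[16] T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM*, 2017.

[17] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," preprint, 2013.

[18] S. Pokutta and M. Van Vyve, "A note on the extension complexity of the knapsack polytope," *Oper. Res. Lett.*, 2013.

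[19] N. Pelleriti and S. Pokutta, "A near-cubic lower bound on the extension complexity of the spanning tree polytope," arXiv:2612.14834, revised version of December 14, 2026.

[20] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, "Positive semidefinite rank," *Math. Program.*, 2015.

[21] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[22] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, 2002.

[23] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.
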